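# Anytime Capacity Expansion by Monte Carlo Tree Search in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how long the upper confidence tree method (UCT) takes to allocate extra seats in a residency match. Abe, Komiyama and Iwasaki bounded the number of rounds by the size of a near-optimal subtree, which can be exponential, and assumed that all confidence bounds of UCT are valid. We analyze the same search rule without that assumption. On wide trees where a single move has little influence, UCT follows a nearly steepest ascent of the rollout means, in a number of rounds nearly linear in the depth. A suitable tree representation turns this into a global guarantee. Consider a thick market with $H$ hospitals, lottery priorities, and a budget that is small relative to the market. Within $\mathrm{poly}(H,1/\varepsilon)$ rounds, UCT obtains a $1-\varepsilon$ fraction of the optimal gain, up to an additive term logarithmic in the number of residents.

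## 1 Introduction

This paper studies the running time of tree search for capacity expansion. A policymaker distributes $B$ extra seats among hospitals, and deferred acceptance (DA) then assigns the residents. Bobbio et al. [2021] introduced the problem of minimizing the resulting total rank. In the worst case it is hard even to approximate [Bobbio et al., 2022].

Abe, Komiyama and Iwasaki [2022] search the expansions with UCT [Kocsis and Szepesvári, 2006]. Consider a tree with depth $D_T$, branching factor $W$ and optimal value $v^*$. Their main theorem gives value $v^*-D_T\Delta$ with high probability once the number of rounds satisfies

$$N>W\,S(\Delta)\,\frac{C_p^2\log N}{\Delta^2}.\tag{1}$$

Here $C_p$ is the exploration constant. The factor $S(\Delta)$ counts the nodes reachable by edges that each lose at most $\Delta$ of the best attainable value, and it can be exponential in the depth. The theorem also assumes that the confidence bounds computed by UCT are valid. The authors note that this assumption is very strong, and leave open whether an analysis of UCT can avoid it.

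This paper improves the theorem in three steps.

1. Under the same assumption, the factors $W$, $S(\Delta)$ and $D_T$ can all be deleted (Proposition 2). The proof is immediate, which shows how much the assumption contains.
2. Without the assumption, UCT completes an ascent of the rollout means within a bound of the form (1), with $S(\Delta)$ replaced by $O(WD_T)$ (Theorem 4). The hypotheses concern only the tree and the parameters, not the run.
3. On a new tree representation, UCT finds a globally near-optimal expansion in polynomially many rounds whenever the objective is nearly concave (Theorem 5). We prove that thick lottery markets have this property (Theorem 6). The number of rounds depends on neither the budget nor the number of residents.

Some condition on the tree is unavoidable, since UCT can be extremely slow [Coquelin and Munos, 2007; Orseau and Munos, 2024]. Appendix D compares our bounds with other analyses of tree search. Other objectives for capacity modification are studied by Chen and Csáji [2023].

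## 2 Problem Setup

There are $D$ residents and $H\ge2$ hospitals, all with strict preferences. Hospital $h$ has quota $q_h$ and expansion limit $b_h$. An additional dummy hospital of infinite capacity represents being unassigned. The feasible expansions are

$$\Theta=\Big\{t\in\mathbb Z_{\ge0}^H:\ t_h\le b_h\ \text{for all }h,\ \ \textstyle\sum_h t_h\le B\Big\}.$$

Let $\mathrm{TRR}(t)$ be the sum of the residents' ranks in the resident-optimal stable matching with capacities $q+t$. One run of DA computes it. The *gain* of $t$ is $f(t)=\mathrm{TRR}(0)-\mathrm{TRR}(t)$, and $f^*=\max_\Theta f$. The *value* $v(t)\in[0,1]$ is the gain divided by a positive upper bound on $f^*$, and $v^*=\max_\Theta v$.

We use the classical fact that raising capacities makes no resident worse off in this matching [Roth and Sotomayor, 1990]. In particular, $f$ is nondecreasing.

## 3 Method

We use the UCT of Abe et al. [2022] on a tree whose leaves carry rewards in $[0,1]$. Initially only the root $r$ is developed. Node $i$ stores its visit count $N_i$ and its mean reward $\hat\mu_i$. We write $\hat\mu_{i,m}$ for the mean over its first $m$ visits. A round has four steps.

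**Selection:** Descend from the root, moving from each node $i$ to a child $c$ that maximizes the *index* $\hat\mu_c+C_p\sqrt{\log N_i/N_c}$. Unvisited children have infinite index, and ties are broken uniformly at random.

**Development:** Develop the first undeveloped node reached.

**Simulation:** Evaluate a uniformly random leaf below that node. This is a *rollout*.

**Backpropagation:** Record its reward at that node and all its ancestors.

A developed leaf is marked, as is a node whose children are all marked. Marked nodes are skipped. The output is the best expansion evaluated so far.

### 3.1 Tree representations

Both of our trees are complete $W$-ary trees, where $W$ is a multiple of $H$. Each hospital labels $W/H$ of the edges leaving each internal node.

The *iterative tree* has depth $B$. An edge gives one seat to its hospital, unless that hospital has reached its limit. The reward of a leaf is the value of its expansion. With $W=H$ and no limits, this is the iterative tree of Abe et al. [2022].

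The *transfer tree* lets later moves undo earlier ones. Given $\varepsilon\in(0,1)$, put

$$D_T=W^{10},\qquad s=W^{-9},\qquad L=2H/\varepsilon .$$

Let $\Sigma$ be the probability simplex in $\mathbb R^H$, with center $u$ and vertices $e_h$. A point $z\in\Sigma$ represents the feasible expansion $t(z)_h=\min(\lfloor Bz_h\rfloor,b_h)$. The root has *position* $u$, and an edge labeled $h$ adds $s(e_h-u)$ to the position. Write $y^+$ and $y^-$ for the positive and negative parts of a vector $y$. At a leaf with position $y$, set

$$\gamma=\|y^+\|_1,\qquad z=\Big(1-\frac\varepsilon2\Big)\frac{y^+}{\gamma}+\frac\varepsilon2\,u,\qquad \psi(y)=\gamma\,v(t(z))-L(\gamma-1).$$

Thus the leaf runs DA once, on a feasible expansion, and its *score* $\psi$ penalizes negative coordinates. Since $\gamma-1=\|y^-\|_1\le sD_T=W$, we have $-LW\le\psi(y)\le v(t(z))$. The reward is $1-(1-\psi)/W^2$, which lies in $[0,1]$ when $W\ge L+1$.

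**Proposition 1** (Influence of one move). In either tree, let node $i$ have $n$ levels below it, and let $c$ be a child of $i$. The label counts of random leaves below $i$ and below $c$ are within total variation distance $\frac12\sqrt{H/n}$. The same holds for their rewards.

*Proof.* Let $(R_h)$ count the labels of the $n$ edges below $i$. Conditioning the first label to be $h$ multiplies the law of this vector by $HR_h/n$. This density has mean $1$ and variance $(H-1)/n$, so Cauchy–Schwarz gives the bound. The reward is a function of the label counts. ∎

### 3.2 Consistency of the method

Let $v_i^*$ be the largest reward below $i$. Bound (1) requires the following at every node.

**Assumption 1** (Confidence bound [Abe et al., 2022]). For all $m$ and $n$,
$$\mathbb P\big[\hat\mu_{i,m}+C_p\sqrt{\log n/m}\ge v_i^*\big]\ge1-n^{-2}.$$

**Proposition 2** (Sharper bound under Assumption 1). Consider any tree with at most $W$ children per node, and let $N\ge2$. UCT obtains a reward of at least $v_r^*-\Delta$ within $N$ rounds

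- (a) with probability at least $1-N^{-2}$, if Assumption 1 holds at the root and $N\ge C_p^2\log N/\Delta^2$;
- (b) with probability at least $1-2W/N$, if it holds at one optimal child $c^*$ of the root and $N\ge2W\max(1,C_p^2\log N/\Delta^2)$.

*Proof.* For (a), take $m=n=N$ and note that the best reward is at least the mean reward.

For (b), let $m=\lceil N/W\rceil-1\ge N/(2W)$. Consider the first round in which the root selects a child that already has $m$ visits. If $c^*$ is marked, the optimum has been found. Otherwise $c^*$ has between $1$ and $m$ visits. A union bound over these counts, with $n=m$, shows that its index is at least $v_r^*$ except with probability $1/m$. The selected child then has mean reward at least $v_r^*-C_p\sqrt{\log N/m}$. ∎

The assumption cannot simply be deleted from (1).

**Proposition 3** (A hidden optimum). For all $H$ and $B$ there is an instance whose iterative tree with $W=H$ has $S(\Delta)=B+1$ for every $\Delta<1/(B+1)$. On this instance, for every $C_p$, UCT finds the optimum within $N$ rounds with probability at most $NH^{-B}$.

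*Proof.* Give each hospital quota zero and $B$ residents of its own, whom it ranks first. They rank that hospital first and the dummy second, except that the last resident of hospital 1 inserts hospital 2 in between. Every leaf has gain $B+\mathbf 1[t_1=B]$, and we take $v=f/(B+1)$. Until it evaluates the optimal leaf, UCT runs as it would with constant rewards. In that run the leaf of each round is uniformly distributed, by symmetry. ∎

We therefore describe the search through the rollouts. Let $P_i$ be the law of the reward of a rollout from $i$, and let $\mu_i$ be its mean. Let $\mu_i^+$ be the largest $\mu_c$ over the children of $i$. These quantities depend only on the instance and the tree.

**Definition 1** ($\Delta$-ascent tree). Fix a depth $K\ge1$. A node $i$ is *flat* if $\mu_i^+\le\mu_i+\Delta$. It is *terminal* if it is flat or has depth $K$. The $\Delta$-ascent tree contains the root and, for each of its nonterminal nodes $i$, all children $c$ with $\mu_c\ge\mu_i^+-\Delta/2$. Its terminal nodes are its *endpoints*.

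**Theorem 4** (Linear dependence on the depth). There is an absolute constant $A$ with the following property. Consider a complete $W$-ary tree with $W\ge A$ and depth at least $K^+=K+\lceil2\log N\rceil$, where $N\ge3$. Down to depth $K^+$, suppose that each edge $(i,c)$ satisfies

$$|\mu_c-\mu_i|\le\lambda,\qquad d_{\mathrm{TV}}(P_c,P_i)\le W^{-4},$$

and that each $P_i$ is sub-Gaussian with variance proxy $\sigma^2$. Let $\Delta\in(0,1]$ and $C_p$ satisfy

$$\Delta\ge A\lambda W^{-1/4},\qquad C_p\ge W^4(\sigma+\sqrt\Delta)\log^2N.\tag{2}$$

If

$$N\ge A\,W^2\min(K,1/\Delta)\,\frac{C_p^2\log N}{\Delta^2},\tag{3}$$

then, with probability at least $1-N^{-2}$, there is an endpoint $o$ below which UCT obtains a reward of at least $\mu_o-\Delta$ within $N$ rounds.

Appendix A contains the proof. Its main step shows that, until an endpoint is reached, at most one child of each node is visited very often. This holds even when the ascent tree is exponentially large.

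**Remark 1** (Implication). One can always take $\sigma=1/2$. By Proposition 1, the iterative tree of *every* instance meets the total variation condition when $K^+\le B-HW^8$.

As an example, suppose that half of the hospitals have long private waiting lists and the others have none, so that $v(t)=\sum_{h\le H/2}t_h/B$. Then $S(\Delta)\ge(W/2)^B$. Theorem 4 applies with $\lambda=1/(2B)$, $\sigma=1/(2\sqrt B)$ and $\Delta=1/(4B)$. For a fixed large $W$ and any fixed $C_p>0$, it gives value $v^*-O(\log B/B)$ in $O(B^3\log B)$ rounds.

Under the hypotheses of Theorem 4, Assumption 1 is in fact false unless $\mu_r\ge v_r^*-\Delta$. This follows from Lemma 8 below, applied at the root with $m=n=M$.

Proposition 3 shows that a flat node need not be close to optimal. Concavity removes this obstacle.

**Definition 2** (Nearly concave instance). An instance is *$\xi$-concave* if some concave $F:\Sigma\to[0,1]$ satisfies $|v(t(z))-F(z)|\le\xi$ for all $z\in\Sigma$.

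**Theorem 5** (Global optimality). There is an absolute constant $A'$ with the following property. Let $W$ be the least multiple of $H$ above $A'(H/\varepsilon)^8$, and let the instance be $W^{-12}$-concave. Run UCT on the transfer tree with $C_p=W^5$ for $N=W^{50}$ rounds. With probability at least $1-N^{-2}$, it evaluates a feasible expansion of value at least $v^*-\varepsilon$.

Appendix B contains the proof. No smoothness of $F$ is required.

## 4 Evaluation

This section evaluates the method analytically on random markets. We report no simulations.

In a *lottery market*, the quotas, limits and residents' preferences are fixed, and each hospital independently draws a uniformly random ranking of the residents.

**Definition 3** (Thick market). For $\kappa\in(0,1]$, a market is *$\kappa$-thick* if one of the following holds.

- (a) For each hospital $h$, at least $\kappa D$ residents rank $h$ first and the dummy second.
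- (b) We have $\sum_hq_h\ge D$, and for all hospitals $h\ne h'$, at least $\kappa D$ residents rank $h$ first and $h'$ second.

Put $\bar b_h=\min(B,b_h)$ and $G=f(\bar b)$. Then $G\ge f^*$, and we normalize by $v=f/\max(G,1)$.

**Theorem 6** (Lottery markets). There is an absolute constant $c$ with the following property. Let $\varepsilon\in(0,1)$ and $\Lambda=(H/(\kappa\varepsilon))^c$, and consider a $\kappa$-thick lottery market with $B\le D/\Lambda$. Run UCT as in Theorem 5 with accuracy $\varepsilon/(2H)$, so that $N=(H/\varepsilon)^{O(1)}$. With probability at least $1-D^{-2}-N^{-2}$, it returns $t\in\Theta$ with

$$f(t)\ge(1-\varepsilon)f^*-\Lambda\log D.$$

Appendix C contains the proof.

**Remark 2** (The synthetic model). Abe et al. [2022] generate uniformly random hospital rankings and quotas that sum to $D$. Residents have utilities $(1-\alpha)p_d+\alpha p_{\mathrm{common}}$, where the vectors are uniform on $[0,1]^H$ and $\alpha\in\{0,0.2,0.4\}$.

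For $\alpha<1/2$, all utilities of a resident fall in $[\alpha,1-\alpha]$ with probability $((1-2\alpha)/(1-\alpha))^H$, and her ranking is then uniform. For fixed $H$, these markets are therefore $\kappa$-thick for a constant $\kappa$, with probability tending to one as $D\to\infty$. When $B=o(D)$, Theorem 6 covers this model with or without hospital-wise limits.

## 5 Conclusion

This paper bounds the search time of UCT without assuming that its confidence bounds are valid. The bound is nearly linear in the depth, and it gives near-optimal capacity expansions in polynomially many rounds for thick lottery markets.

The constants and exponents are large, so the results do not explain performance at the sizes used in existing experiments. Theorem 4 needs a wide tree, and Theorems 5 and 6 use the transfer tree. Future work includes (1) trees with a small branching factor and (2) the priority and batch trees of Abe et al. [2022].

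## A Proof of Theorem 4

### A.1 Parameters

Write $C=C_p$. Constants in $O(\cdot)$ are absolute, and $A$ is chosen last. Lemma 8 produces an absolute constant $A_1$ that does not depend on the choice of $\eta\in(0,\Delta/2]$. Put

$$\omega=W^{-1/4},\qquad\beta=\frac{\Delta}{14},\qquad\eta=\frac{\beta}{A_1+2},\qquad\nu=\frac1{W\log N}.$$

For large $A$, condition (2) gives $\lambda\le\eta/\omega$. Since $\lambda$ is only an upper bound, we set $\lambda=\eta/\omega$.

Let $M$ be the largest integer with $M/\log M\le C^2/\eta^2$. Let $p=\min(K,\lfloor2/\Delta\rfloor)$ and $N_0=pW^2M$. Maximality gives $M/\log M\ge C^2/(2\eta^2)$. Together with (2), this yields

$$M\ge\frac{W^8}{\eta},\qquad N_0\le M^2,\qquad C\sqrt{\frac{\log N_0}{M}}\le2\eta\le\beta,\qquad4(\sigma+\lambda W^2)\sqrt{\log N}\le\nu C.\tag{4}$$

For large $A$, condition (3) gives $N/\log N\ge pW^2M/\log M$. Hence $N\ge M$, and then $N\ge N_0$.

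Replace the part of the tree below depth $K^+$ by infinite $W$-ary trees, in which every node has the law $P_i$ of its ancestor $i$ at depth $K^+$. The hypotheses now hold at all depths, each $\mu_i$ is still the average over its children, and no node is ever marked. We analyze this tree and return to the original one in Section A.5.

### A.2 Concentration

Attach to each node $i$ an independent reward $X_i\sim P_i$, used when $i$ is developed, and independent randomness for breaking ties. The outcomes of successive visits to $i$ depend only on the variables in its subtree. They are therefore defined for any number of visits, whether or not the run makes those visits.

Let $k(i,n)$ be the node developed on the $n$th visit to $i$. Then $m(\hat\mu_{i,m}-\mu_i)=R_i(m)+Y_i(m)$, where

$$R_i(m)=\sum_{n\le m}\big(X_{k(i,n)}-\mu_{k(i,n)}\big),\qquad Y_i(m)=\sum_{n\le m}\big(\mu_{k(i,n)}-\mu_i\big).$$

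**Lemma 7** (Short runs are nearly unbiased). We always have $|Y_j(n)|\le\lambda n^2$. If $n\le W^{5/4}$, then $|\mathbb EY_j(n)|\le2\eta n$.

*Proof.* The first $n$ visits develop nodes at most $n$ levels below $j$, which gives the first claim.

Compare these visits with a reference run in which all rewards below $j$ have law $P_j$. Each of the $n$ rewards changes its law by at most $nW^{-4}$ in total variation. So the two runs can be coupled to agree except with probability $n^2W^{-4}$.

The law of the reference run is invariant under automorphisms of the subtree. Given its depth, each node that it develops is therefore uniform on its level. The average of $\mu$ over a level is $\mu_j$, so $Y_j(n)$, computed with the original means, has expectation zero in the reference run. Hence $|\mathbb EY_j(n)|\le2\lambda n^4W^{-4}\le2\lambda\omega n$. ∎

Let $\mathcal L_k(i)$ be the set of nodes $k$ levels below $i$. Call $i$ *good* if

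$$|R_i(m)|\le4\sigma\sqrt{m\log N}\tag{5}$$

for all $m\le N$, and

$$\Big|\sum_{j\in\mathcal L_k(i)}Y_j(n)\Big|\le2\eta W^kn+4\lambda W^2\sqrt{W^kn\log N}\tag{6}$$

for all $k\ge1$ and $1\le n\le W^{5/4}$ with $W^kn\le N$.

The process $R_i$ is a martingale with $\sigma$-sub-Gaussian increments. The terms in (6) are independent and bounded by $\lambda n^2\le\lambda W^2\sqrt n$. By the Azuma–Hoeffding inequality and Lemma 7, each of these at most $2N$ inequalities fails with probability at most $2N^{-8}$.

When a node is chosen for development, no variable in its subtree has been examined. Its conditional probability of not being good is thus at most $4N^{-7}$. With probability at least $1-N^{-2}$, the root and all nodes developed in the first $N$ rounds are good. The rest of the proof is deterministic on this event.

### A.3 Nodes with few visits

Call a node *light* if it has at most $M$ visits, and *heavy* otherwise.

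**Lemma 8** (Light nodes). At the end of each of the first $N$ rounds, every node $i$ with $1\le N_i\le M$ satisfies

$$|\hat\mu_i-\mu_i|\le A_1\eta+\nu C/\sqrt{N_i}.\tag{7}$$

Moreover, each child $c$ of such a node satisfies

$$N_c\le1+\frac{2N_i}W,\qquad\Big|N_c-\frac{N_i}W\Big|\le2+O\big(\nu+\omega(N_i/M)^{1/4}\big)\frac{N_i}W.\tag{8}$$

*Proof.* We use induction on the round. From earlier rounds we use only the weaker form of (7) with $\lambda$ in place of $A_1\eta$. This form follows from (7) when $A$ is so large that $A_1\omega\le1$. Thus no constant below depends on $A_1$.

*Proof of (8).* Let $a$ and $b$ be the smallest and largest visit counts among the children of $i$. Suppose $b\ge2$, and consider the last selection of a child that now has $b$ visits. At that time $i$ had $n\in[W,N_i]$ visits, and its least visited child had $a'$ visits, where $1\le a'\le\min(a,n/W)$. Put $\ell=C\sqrt{\log n}\ge C$. Comparing the two indices gives

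$$\frac{(1-\nu)\ell}{\sqrt{a'}}\le\frac{(1+\nu)\ell}{\sqrt{b-1}}+4\lambda.$$

Since $\sqrt x/\log x$ increases for $x\ge e^2$,

$$\frac{\lambda\sqrt{a'}}{\ell}\le\frac{\lambda}{C\sqrt W}\sqrt{\frac{M}{\log M}}\Big(\frac nM\Big)^{1/4}\le\omega\Big(\frac{N_i}M\Big)^{1/4}.$$

It follows that $b-1\le(1+d)a$, where $d=O(\nu+\omega(N_i/M)^{1/4})\le1$. This inequality is trivial if $b\le1$. Combined with $a\le N_i/W$ and $b\ge(N_i-1)/W$, it proves (8).

*Proof of (7).* Put $m=N_i$. By (4) and (5), it suffices to show

$$|Y_i(m)|\le O(\eta m)+4\lambda W^2\sqrt{m\log N}.\tag{9}$$

For $m<W^{5/4}$ this follows from $|Y_i(m)|\le\lambda m^2$. Otherwise choose $k\ge1$ with $W^{1/4}\le m/W^k<W^{5/4}$.

Suppose that $l<k$ and that $j\in\mathcal L_l(i)$ has a count within a factor two of $m/W^l$. By (8), each child of $j$ has a count within relative error $\delta_l$ of $N_j/W$, where

$$\delta_l=O\big(\nu+\omega W^{-l/4}+W^{l+1}/m\big).$$

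Since $k\le\log N$ and $W^k/m\le\omega$, we have $\sum_{l<k}\delta_l=O(\omega)$. Induction on $l$ now shows that $N_j=(1\pm O(\omega))m/W^l$ for all $j\in\mathcal L_l(i)$ and $l\le k$.

Telescoping along the path of each visit gives

$$Y_i(m)=\sum_{l<k}\ \sum_{j\in\mathcal L_l(i)}\ \sum_{c\in\mathcal L_1(j)}N_c(\mu_c-\mu_j)+\sum_{j\in\mathcal L_k(i)}Y_j(N_j).$$

Since $\sum_c(\mu_c-\mu_j)=0$, we may replace $N_c$ by $N_c-N_j/W$. So the first term has absolute value at most $\lambda m\sum_l\delta_l=O(\eta m)$.

For the second term, let $n\le m/W^k$ be the smallest count in $\mathcal L_k(i)$. Then $\sum_j(N_j-n)=O(\omega m)$. Each $j\in\mathcal L_k(i)$ has at most $2W^{5/4}$ visits. By (8), its children have at most $1+4W^{1/4}$ visits and its grandchildren at most one. So every visit to $j$ developed a node at most two levels below $j$, and $|Y_j(N_j)-Y_j(n)|\le2\lambda(N_j-n)$. Replacing each $N_j$ by $n$ therefore costs $O(\eta m)$, and (6) gives (9). ∎

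We record two consequences. First, by (8) at the time when $N_i=M$, every child of a heavy node $i$ has at least $M/(2W)$ visits. Second, by (4), the right side of (7) is at most $\beta$ for counts between $M/(2W)$ and $M$.

### A.4 Nodes with many visits

Let $\tau$ be the first round at whose end some terminal node is heavy. Before round $\tau$, every heavy node has depth below $K$ and is not flat.

**Lemma 9** (Commitment to one child). The following hold at the end of every round $n\le N_0$ with $n<\tau$. Part (a) also holds for $n=\tau\le N_0$.

- (a) A heavy child $c$ of a node $i$ has $\mu_c\ge\mu_i^+-6\beta$.
- (b) A heavy node $i\ne r$ has $\hat\mu_i\ge\mu_i-4\beta$.
- (c) A node $i\ne r$ with $N_i\ge WM$ has $\hat\mu_i>\mu_i+8\beta$.
- (d) No two siblings both have at least $WM$ visits.

*Proof.* We prove (a) and (b) together by induction on $n$. At the start of round $n$, suppose that all children of $i$ have been visited. Each child $c$ then has index at least $\mu_c-4\beta$. This follows from (7) if $c$ is light and from (b) if it is heavy. Therefore

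$$\text{a previously visited child selected at }i\text{ has index at least }\mu_i^+-4\beta.\tag{10}$$

*(a)* The child $c$ became heavy by being selected with exactly $M$ visits. By (4) and (7), its index was then at most $\mu_c+2\beta$. Now apply (10).

*(b)* We work upward from the deepest heavy nodes. For each child $c$ of $i$ put $x_c=\mu_c-\mu_i$, so that $\sum_cx_c=0$. Since $i$ is not flat, (a) shows that every heavy child has $x_c>0$. In particular, some child is light. Let

$$a=\min\Big(M,\ \min_{c:\,x_c\ge0}N_c\Big)\ge\frac M{2W}.$$

We claim that $x_c<-2\beta$ implies $N_c\le a$. If $a=M$, this holds because $c$ is light. Otherwise some child $c'$ has $x_{c'}\ge0$ and $N_{c'}=a$. If $N_c>a$, then $c$ was once selected with exactly $a$ visits, while $c'$ had between $1$ and $a$ visits. Let $\ell$ be the value of $C\sqrt{\log N_i}$ at that time. By (7), the index of $c$ was at most $\mu_c+\beta+\ell/\sqrt a$. The index of $c'$ was at least

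$$\mu_{c'}-A_1\eta+\frac{\ell-\nu C}{\sqrt a}\ge\mu_{c'}-\beta+\frac{\ell}{\sqrt a}.$$

Hence $x_c\ge-2\beta$, which proves the claim.

For a light child we now have

$$N_c(\hat\mu_c-\mu_i+4\beta)\ge N_c(x_c+2\beta)+\beta N_c\ge ax_c+1.$$

Here $\beta N_c\ge1$ by (4). The bound $N_c(x_c+2\beta)\ge ax_c$ follows from $N_c\ge a$ if $x_c\ge0$, from the signs if $-2\beta\le x_c<0$, and from the claim otherwise.

For a heavy child, (b) gives $N_c(\hat\mu_c-\mu_i+4\beta)\ge N_cx_c\ge ax_c$. The sum over all children is therefore at least $1$. The first visit to $i$ contributes $X_i-\mu_i+4\beta\ge-1$. This proves (b).

*(c)* Apply (10) to the last selection of each child $c$. Since rewards are nonnegative,

$$N_c\hat\mu_c\ge(N_c-1)(\mu_i^+-4\beta)-C\sqrt{N_c\log N_0}.$$

Summing over the children and using Cauchy–Schwarz and (4), we obtain

$$\hat\mu_i\ge\mu_i^+-4\beta-\frac{W+1}{N_i}-C\sqrt{\frac{W\log N_0}{N_i}}\ge\mu_i^+-6\beta.$$

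Since $i$ is not flat, $\mu_i^+>\mu_i+14\beta$, and (c) follows.

*(d)* Let $c$ and $c'$ be two children of $i$. Let $I$ be the smaller of their indices, and let $\ell=C\sqrt{\log N_i}$. Once both children have at least $M$ visits, the quantity $I-\ell/\sqrt M$ never increases. Indeed, on each visit to $i$, one of the two children attains $I$ and is not selected. Its index grows only through $\ell$, by at most the increase of $\ell/\sqrt M$.

At the first time when both have at least $M$ visits, one of them has exactly $M$. At that time (7) gives $I-\ell/\sqrt M\le\mu_i^++\beta$. From then on,

$$\min(\hat\mu_c,\hat\mu_{c'})\le I\le\mu_i^++2\beta.$$

If both had at least $WM$ visits, (a) and (c) would make both means exceed $\mu_i^++2\beta$. ∎

### A.5 Counting the rounds

Suppose that $\tau>N_0$. By (d), after round $N_0$ the nodes with at least $WM$ visits form a path from the root. They all have depth below $K$. By (a), each edge of the path raises $\mu$ by more than $\Delta/2$, and the last node has a child that raises it by more than $\Delta$. So the path has at most $p$ nodes.

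Every round either developed a node of this path or left the path through a child with fewer than $WM$ visits. Thus $N_0\le p(1+W(WM-1))<N_0$, a contradiction. Hence $\tau\le N_0\le N$.

Let $o$ be a terminal node that becomes heavy in round $\tau$. Its proper ancestors have strictly more visits, so they were heavy earlier and are not terminal. By (a) and $6\beta\le\Delta/2$, the node $o$ is an endpoint. By (7), its first $M$ rewards average at least $\mu_o-\beta$. So one of them is at least $\mu_o-\Delta$.

Finally, (8) shows that a child of a light node with $n\ge2$ visits has at most $n/2$ visits. All nodes at depth $K$ are light before round $\tau$. So every node developed through round $\tau$ has depth at most $K+\log_2M+1<K^+$. Until then the run has the same law as the run on the original tree, where no leaf has yet been developed or marked. ∎

## B Proof of Theorem 5

**A concave score.** For $y$ with $\sum_hy_h=1$, define $\Psi(y)$ like $\psi(y)$, with $F(z)$ in place of $v(t(z))$. At every leaf,

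$$|\Psi-\psi|\le(1+W)W^{-12}\le s/W.$$

We show that $\Psi$ is concave and $L$-Lipschitz in $\ell_1$. On the nonnegative orthant, $\Phi(w)=\|w\|_1F(w/\|w\|_1)$ is concave, homogeneous and nonnegative. It is therefore nondecreasing. Put $Tw=(1-\frac\varepsilon2)w+\frac\varepsilon2\|w\|_1u$. Every coordinate of $Tw$ is at least $\|w\|_1/L$. For $d\ge0$ we thus have $Td\le(L\|d\|_1/\|w\|_1)\,Tw$, and so

$$0\le\Phi(T(w+d))-\Phi(Tw)\le L\|d\|_1.$$

Consequently

$$\Psi(y)=\Phi(Ty^+)-L\|y^-\|_1=\max_{w\ge y,\ w\ge0}\big\{\Phi(Tw)-L(\|w\|_1-1)\big\}.$$

The first expression is $L$-Lipschitz. The second is a partial maximum of a concave function over a convex set, so it is concave.

**Applying Theorem 4.** We measure $\lambda$, $\Delta$ and all means in score units. Differences in reward are smaller by the factor $W^2$.

Let $V_n$ be the sum of $n$ random steps. It has mean zero, and $L\,\mathbb E\|V_n\|_1\le Ls\sqrt{HD_T}\le1/W$. For a node $i$ with position $y_i$ and $n$ levels below it, put $\bar\mu_i=\mathbb E\Psi(y_i+V_n)$. This is within $s/W$ of its mean score. An edge labeled $h$ out of $i$ changes $\bar\mu$ by $d_h(i)=\mathbb E\chi_h(y_i+V_{n-1})$, where

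$$\chi_h(y)=\Psi(y+s(e_h-u))-\frac1H\sum_{h'}\Psi(y+s(e_{h'}-u)),\qquad|\chi_h|\le2Ls.$$

Take $K=\lfloor D_T/2\rfloor$, $\lambda=3Ls$ and $\Delta=3ALsW^{-1/4}$. In reward units we have $\sigma=1/2$ and $W^{-12}\le\Delta\le1$. Proposition 1 gives the total variation condition. For large $A'$, condition (2) holds, and the right side of (3) is at most $AW^{46}\log N\le N$. So Theorem 4 supplies an endpoint $o$ and an evaluated leaf of score at least $\bar\mu_o-s/W-\Delta$.

**The endpoint is flat.** We have $\bar\mu_r\ge\Psi(u)-1/W\ge-1/W$, and no score exceeds $1$. Each edge of the ascent tree raises the mean score by more than $\Delta/2$, and $K\Delta/2>2$. Hence $o$ has depth below $K$ and is flat. Also $\bar\mu_o\ge-1$.

Let $y$ be the position of $o$. Jensen's inequality gives

$$-1\le\bar\mu_o\le\Psi(y)\le1-(L-1)\|y^-\|_1.$$

Since $L\ge4$, we get $\|y^-\|_1\le1$. So every coordinate of $y$ lies in $[-1,2]$.

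**The endpoint is nearly optimal.** By monotonicity of $f$, some $z^*\in\Sigma$ has $v(t(z^*))=v^*$. Concavity and nonnegativity of $F$ give $\Psi(z^*)\ge v^*-\varepsilon/2-W^{-12}$.

The vector $Wu+\frac W{2H}(z^*-y)$ is nonnegative and sums to $W$. Round it to nonnegative integers with the same sum, at an $\ell_1$ cost of at most $H$. Follow $W$ edges with these label counts from $o$ to a node $j$. The position of $j$ is within $sH$ of $(1-\theta)y+\theta z^*$, where $\theta=sW/(2H)$.

By Jensen's inequality, $\mathbb E\Psi(y+V_n)$ is nonincreasing in $n$. Concavity therefore gives

$$\bar\mu_j\ge(1-\theta)\bar\mu_o+\theta\big(\Psi(z^*)-1/W\big)-LsH.$$

On the other hand, flatness gives $d_h(o)\le\Delta+2s/W$ for every $h$. By the computation in Proposition 1, moving down one edge of this path changes each $d_h$ by at most $4LsW^{-4}$. Thus

$$\bar\mu_j-\bar\mu_o\le W\big(\Delta+2s/W+4LsW^{-3}\big)\le2W\Delta.$$

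Combining the two bounds, we obtain

$$\Psi(z^*)-\bar\mu_o\le\frac1W+\frac{2W\Delta+LsH}{\theta}=O\big(HLW^{-1/4}\big).$$

The evaluated leaf therefore has score at least $v^*-\varepsilon/2-O(H^2W^{-1/4}/\varepsilon)$. For large $A'$ this is at least $v^*-\varepsilon$. The value of its expansion is at least its score. ∎

## C Proof of Theorem 6

We show that the gain is close to the value of a linear program. The symbol $Q$ denotes a quantity $(H/\kappa)^{O(1)}$ that may change from line to line. Thickness implies $H\le D$. Throughout, $t$ is an integer vector with $0\le t\le\bar b$.

**Cutoffs.** We describe matchings by cutoffs, following Azevedo and Leshno [2016]. Generate the hospitals' rankings from independent uniform numbers $U_{dh}\in(0,1)$, with smaller numbers preferred. Given $x\in[0,1]^H$, resident $d$ chooses her favorite among the dummy and the hospitals with $U_{dh}<x_h$. Let $Z_h(x)$ be the number who choose $h$, and let $Z_0(x)$ be the total rank. Each function $\zeta_h=\mathbb EZ_h/D$, for $0\le h\le H$, is affine in every coordinate. Its first and second partial derivatives are $O(H)$.

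With probability at least $1-D^{-2}$, simultaneously for all $x$, $x'$ and $h$,

$$\big|Z_h(x)-Z_h(x')-D(\zeta_h(x)-\zeta_h(x'))\big|\le Q\Big(\sqrt{D\|x-x'\|_1\log D}+\log D\Big).\tag{11}$$

To see this, first take $x$ and $x'$ on the grid of mesh $1/D$. The residents contribute independent terms of absolute value at most $H$, each nonzero with probability at most $\|x-x'\|_1$. Apply Bernstein's inequality and a union bound over the $(H+1)(D+1)^{2H}$ cases. By a Chernoff bound, each grid interval also contains $O(\log D)$ of the numbers of each hospital. Rounding to the grid then changes the choices of $O(H\log D)$ residents, which proves (11). We work on this event.

Let $x_h(t)$ be the smallest $U_{dh}$ among the residents who prefer $h$ to their DA assignment at $q+t$. If there is no such resident, let $x_h(t)=1$. By stability, the choices at $x(t)$ are the DA assignments, and $x_h(t)<1$ implies that $h$ is full. Since expansion harms no resident, $x(t)\ge x(0)$. Let $\mathcal C=\{h:x_h(0)<1\}$. Every $x(t)$ lies on the face where $x_h=1$ for all $h\notin\mathcal C$.

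**Derivatives.** For each $h\in\mathcal C$, at least $\kappa D$ residents rank $h$ first and an option outside $\mathcal C$ second. This is immediate under condition (a) of Definition 3.

Under condition (b), it suffices to find one hospital outside $\mathcal C$. A hospital that is not full qualifies. If all are full, nobody is assigned to the dummy. Run DA one proposal at a time. The last proposal then fills a vacant seat, so the hospital receiving it has never rejected anyone, and it qualifies.

Raising $x_h$ moves residents only toward $h$ and only improves their ranks. Hence, everywhere on the face and for all distinct $h,h'\in\mathcal C$,

$$\partial_h\zeta_{h'}\le0,\qquad\sum_{k\in\mathcal C}\partial_h\zeta_k\ge\kappa,\qquad-\partial_h\zeta_0\ge\kappa.\tag{12}$$

**Size of the change.** On the coordinates in $\mathcal C$, put $y=D(x(t)-x(0))$ and $\bar y=D(\mathbf 1-x(0))$. Then $0\le y\le\bar y$. By (11) and (12), both the gain $f(t)$ and the growth of total enrollment in $\mathcal C$ are at least

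$$\kappa\|y\|_1-Q\big(\sqrt{\|y\|_1\log D}+\log D\big).$$

They are at most $G$ and $HB$, respectively. Thus $\|y\|_1\le Q(\min(G,B)+\log D)$. Inequality (11) also gives $f(t)\le Q(\|y\|_1+\log D)$, so $G\le Q(B+\log D)$.

If $G\le\Lambda\log D$, every expansion satisfies the theorem. Otherwise, for large $c$, we have $\|y\|_1\le QG$ and $G\le QB\le QD/\Lambda$.

**A linear program.** Let $J$ be the Jacobian of $(\zeta_h)_{h\in\mathcal C}$ and let $g=-\nabla\zeta_0$. Both are taken at $x(0)$, in the coordinates of $\mathcal C$. By (12), every vector $w$ satisfies

$$\kappa\|w^+\|_1\le\sum_{h:\,w_h>0}(Jw)_h.\tag{13}$$

Indeed, a column with $w_k>0$ contributes at least $\kappa w_k$, and the other columns contribute nonnegative amounts. It follows that $J$ is invertible, that $J^{-1}\ge0$, and that $J^{-1}$ has $\ell_1$ operator norm at most $1/\kappa$.

For a real vector $a$ with $0\le a\le\bar b$, define

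$$\phi(a)=\max\{\langle g,y'\rangle:\ Jy'\le a_{\mathcal C},\ y'\le\bar y\}.$$

Zero is feasible and $g\ge0$, so $\phi$ is finite and nonnegative. It is concave and nondecreasing in $a$.

Take $t=\lfloor a\rfloor$ and its vector $y$. Every hospital in $\mathcal C$ is full without expansion, and is full at $t$ when $y_h<\bar y_h$. By (11) and Taylor's formula, there is a vector $e$ such that

$$Jy\le a_{\mathcal C}+e,\qquad\text{with equality in every coordinate where }y_h<\bar y_h,$$

and

$$\|e\|_1+|f(t)-\langle g,y\rangle|\le Q\big(\sqrt{G\log D}+G^2/D\big)\le QG/\sqrt\Lambda .$$

The vector $y-J^{-1}|e|$ is feasible for $\phi(a)$, and it is within $\|e\|_1/\kappa$ of $y$. Conversely, let $y'$ be feasible. Wherever $y'_h>y_h$, we have $y_h<\bar y_h$, and so $(J(y'-y))_h\le-e_h$. By (13), $\|(y'-y)^+\|_1\le\|e\|_1/\kappa$. Since $0\le g_h\le O(H)$, we conclude that, uniformly in $a$,

$$|f(\lfloor a\rfloor)-\phi(a)|\le E,\qquad\text{where }E=QG/\sqrt\Lambda.$$

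**Conclusion.** The function

$$F(z)=\min\Big\{1,\ \frac{\phi(\min(Bz,\bar b))+E}{G}\Big\}$$

is concave, takes values in $[0,1]$, and is within $2E/G$ of $v(t(z))$. For large $c$ we have $2E/G\le W^{-12}$, where $W$ is the width in Theorem 5 for accuracy $\varepsilon/(2H)$. That theorem gives a gain of at least $f^*-\varepsilon G/(2H)$.

Finally, $\lfloor\bar b/H\rfloor$ is feasible. Concavity of $\phi$ gives

$$f^*\ge\phi(\bar b)/H-E\ge G/H-2E\ge G/(2H).$$

The gain obtained is therefore at least $(1-\varepsilon)f^*$. ∎

## D Comparison with Existing Theoretical Results

The analyses of Kocsis and Szepesvári [2006] and Abe et al. [2022] rest on concentration conditions for the rewards that the search itself generates. Shah et al. [2019] avoid these conditions by using a polynomial bonus. Li et al. [2026] prove a logarithmic regret bound that covers ordinary UCT, with constants that grow at least by the branching factor at each level. We know of no published bound for the logarithmic rule that is polynomial in the depth on a comparable class of trees and needs no assumption on the run.

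The ascent in Definition 1 is an approximate form of the rollout algorithm of Bertsekas et al. [1997]. Laidlaw et al. [2023] bound the sample complexity of a related method. Both methods fix one move after another by design. UCT never fixes a move, so Lemma 9 has to show that it stays with one child anyway.

Ramanujan et al. [2010] described this tendency of single-agent search and analyzed an $\epsilon$-greedy variant on planted binary trees. James et al. [2017] gave experimental evidence that uniform rollouts guide UCT well on smooth problems. The monotone quantity in Lemma 9(d) is related to the prevailing charge of Weber [1992].

Extending a concave function by its perspective and a penalty, as in Appendix B, is a device from bandit convex optimization [Lattimore, 2024]. The passage from complementarity to a linear program in Appendix C parallels Eisenberg and Noe [2001]. Nearly concave functions can also be maximized in polynomial time by other methods [Belloni et al., 2015]. Theorems 5 and 6 add that UCT does so, and that the capacity expansion objective is nearly concave in thick lottery markets.
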